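\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\lt}{\lambda_\tau}
\newcommand{\lam}{\lambda_\epsilon}
\newcommand{\mt}{\mu_\tau}
\newcommand{\me}{\mu_\epsilon}
\newcommand{\rt}{\rho_\tau}
\newcommand{\re}{\rho_\epsilon}
\newcommand{\G}{\mathcal{L}}

\begin{document}

\title{Exact Pareto-complete admission policies for a class of\\ partially lossy queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a queueing system with Poisson arrivals, in which \emph{eager} jobs are either blocked or given pre-emptive priority, and \emph{tolerant} jobs queue for the remaining capacity. The Pareto frontier between eager blocking and mean tolerant delay was found by Chaudhary, Kavitha and Nair in a fluid limit, for one server and exponential tolerant job sizes. We characterize the frontier of the unscaled system, for a fixed eager service rule, over size-blind admission policies that restart when the system empties. Each state has an index, and the frontier is spanned by the two-parameter family that admits below an index threshold and randomizes at it.

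We prove this at every time scale in three models: (1) a single server that eager jobs use fully and in order of arrival, with general eager and exponential tolerant sizes; (2) the same server with room for one eager job, and general sizes in both classes; (3) any number of servers, one of which serves eager jobs at a fixed total rate, with exponential sizes. For exponential sizes we also prove it for any number of servers and any nondecreasing eager rate profile, beyond an explicit finite time scale. In the first two models the index is the tolerant queue length plus an offset, so the efficient policies are translates of one rule. The proofs at every time scale use a coupling in which one of two systems is paused. They do not need convexity of the value function, which can fail.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns a service system shared by two kinds of customers. \emph{Eager} customers cannot wait behind other traffic: they pre-empt it on arrival or are lost. \emph{Tolerant} customers are never lost, and queue for whatever capacity remains. Voice and data on a wireless link are the standard example. The basic design question is which pairs of eager blocking probability and mean tolerant delay are efficient, and which policies attain them.

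Chaudhary, Kavitha and Nair \cite{CKN} answered this question in the short-frequent-jobs (SFJ) limit, where the eager arrival and service rates grow in proportion. They assume one server, exponential tolerant sizes, and stability under every eager sub-policy. Their limit is a birth-death queue. Its frontier is spanned by a \emph{Pareto-complete} family with two parameters, which blocks as little as possible below a tolerant occupancy $L$, as much as possible above it, and at an intermediate level at $L$. They take the limit because the actual system resists exact analysis, and they leave the multi-server setting as a direction for future work.

Without the limit, a good decision must take account of the eager jobs present and of the service that jobs have already received. The state space has no natural order. It is then not clear that the optimal admission regions for different blocking targets are nested, or even related.

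We show that they are nested in a class of such systems. Each state has an \emph{index} that does not depend on the blocking target. The policies that admit when the index is below $L$, and with probability $d$ when it equals $L$, span the exact Pareto frontier (Theorem~\ref{thm:main}). This holds at \emph{every} time scale and every eager load in the following models.
\begin{itemize}
\item One server, which the eager jobs take over completely and use in order of arrival, with general eager sizes and exponential tolerant sizes.
\item One server with room for one eager job, with general sizes in \emph{both} classes and tolerant jobs served in order of arrival.
\item Any number of servers, one of which acts as an express counter with a fixed total rate, with exponential sizes of arbitrary means. Here the tolerant class is not work conserving.
\end{itemize}
With exponential sizes, the result also holds for any number of servers and any nondecreasing profile of eager service rates, once the eager class is faster than an explicit finite bound. This covers the capacity division model of \cite{CKN}. Throughout, the eager service rule is fixed and we optimize over size-blind admission policies, which may use the whole history of the current busy cycle.

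In the first two models, the index is the tolerant occupancy plus an offset that depends on the rest of the state (Theorem~\ref{thm:offset}). This tells us when the family of \cite{CKN} is exact. For limited processor sharing with exponential sizes, it is exactly Pareto-complete beyond an explicit scale. With room for two eager jobs, it is complete if the eager service rate exceeds the tolerant arrival rate, and incomplete if it is smaller (Corollary~\ref{cor:fluid}).

The main idea is as follows. Blocking is equivalent to idle capacity, so an admission is useful because it postpones idleness. We compare two systems that differ by one eager job and may then take different decisions. In real time they need not stay ordered. However, if the smaller system is paused at suitable moments, the two reach the same state, and the larger one takes longer to do so. This makes each admission decision monotone in the price of idleness.

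After a review of related work, Section~\ref{sec:model} describes the models and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} gives the main steps of the analysis, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\subsection*{Related Literature}

The closest work is \cite{CKN}. It builds on \cite{KS,KNS}, which treat policies that ignore the tolerant queue, again in the SFJ limit. An exact analysis of a partially lossy multi-server queue under one fixed priority rule is given in \cite{SHH}. When every class can queue, achievable regions are classical \cite{Kleinrock,CM}. Wang and Grosof \cite{WG} recently obtained an exact frontier between delay and throughput in a different model, where one class is permanently backlogged and service is non-pre-emptive.

For a fixed weighting of the two criteria, threshold results for two-class admission control appear in \cite{BWNT} (a multi-server queue) and \cite{BW} (pre-emptive priority). Both assume one exponential size distribution for the two classes. Switching curves for a Markovian voice and data link with divided capacity go back to \cite{VE}. For that model, our contribution is the nesting of the optimal regions along the frontier. Threshold results are usually proved by propagating convexity and supermodularity through value iteration \cite{Koole}. Appendix~\ref{app:offset} shows that convexity can fail in our models, even with exponential sizes.

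Nesting of optimal regions as a price varies is Whittle's notion of indexability \cite{Whittle}. Ni\~no-Mora \cite{NM} developed conservation-law conditions for it, and applied them to admission control of birth-death queues. We are not aware of an earlier indexability result for the models above. Two of our tools are borrowed. Reducing an average cost problem to first passages follows Stidham and Weber \cite{SW}, and exchanging the continuations of two optimal paths is a standard device of monotone comparative statics \cite{Topkis}.

\section{System Description}
\label{sec:model}

There are $c$ servers of unit speed. Tolerant and eager jobs arrive in independent Poisson streams of rates $\lt$ and $\lam$. Their sizes are independent copies of positive random variables $B_\tau$ and $B_\epsilon$, with means $1/\mt$ and $1/\me$ and finite second moments. Let $\rt=\lt/\mt$ and $\re=\lam/\me$. We assume $\rt<c$ and place no restriction on $\re$.

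At most $K$ eager jobs may be present. When there are $z$ of them, they receive a total service rate $r_z$, where
\[
0=r_0<r_1\le\dots\le r_K\le c .
\]
We call $(r_z)$ the \emph{profile}. If $n$ tolerant jobs are present, they receive the total rate $\min(n,c-r_z)$, so the idle capacity is
\[
w=(c-r_z-n)^+ .
\]
Interrupted jobs resume without loss of work, and admitted jobs are never dropped. The limited processor sharing (LPS) and capacity division (CD) models of \cite{CKN} have $c=1$, with $r_z=1$ and $r_z=z/K$ respectively for $z\ge1$.

\subsection{The models}

Define $\eta=\sum_{z=1}^K\eta_z$, where $\eta_{K+1}=0$ and
\begin{equation}
\label{eq:eta}
\me r_z\eta_z=1+\lam\eta_{z+1},\qquad 1\le z\le K .
\end{equation}
This is the mean time for the eager occupancy to fall from $K$ to $0$ when every arrival that fits is admitted. Our results apply to each of the following models.

\begin{enumerate}[{\bf M}.1]
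\item $c=1$ and $r_1=\dots=r_K=1$. The size $B_\tau$ is exponential and $B_\epsilon$ is general. Eager jobs are served in order of arrival.
\item $c=K=r_1=1$. Both sizes are general. Tolerant jobs are served in order of arrival.
\item Both sizes are exponential, $c$ is arbitrary, and $r_1=\dots=r_K=r\le1$.
\item Both sizes are exponential, $c$ and the profile are arbitrary, and $c\mt\eta\le1/5$.
\end{enumerate}

With exponential eager sizes, {\bf M}.1 has the same occupancy process as LPS. Under SFJ scaling ($\me\to\infty$ with $\re$ fixed), $\eta$ is proportional to $1/\me$. Hence every system with exponential sizes satisfies {\bf M}.4 from a finite scale onwards.

The state is $x=(n,y)$. Here $y$ records $z$, and the service attained by any partly served job of a class with general sizes. We write $o$ for the empty state, $T$ for its hitting time, and $N(t)$ for the tolerant occupancy. A \emph{decision state} is one with $z<K$, and $x^+$ is the state that results from admitting an eager job in $x$.

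In {\bf M}.1, $y$ is either $0$ or a pair $(z,s)$, where $s$ is the attained service of the eager job in service. In a decision state of {\bf M}.2, $y$ is the attained service of the tolerant job in service, or a special symbol if $x=o$. In {\bf M}.3 and {\bf M}.4, $y=z$.

\subsection{Admission policies}

A \emph{cycle} runs from one entrance into $o$ to the next. A policy $\phi$ decides whether to admit each eager arrival that finds a decision state. It may randomize and may use the history of the current cycle, but not the sizes of unfinished jobs. This includes all stationary Markov policies. We call a stationary policy a \emph{rule}, and describe it by its admission probabilities $a(x)$.

A policy is \emph{admissible} if $\int(1+N(t))\,dt$ over a cycle has finite mean. It then has a long run blocking probability $P_{B,\phi}$, a mean tolerant occupancy $E_\phi[N]$, and a mean idle capacity $W_\phi>0$. By Little's law, the mean tolerant sojourn time is $E_\phi[N]/\lt$. All work admitted in a cycle is completed in it, so Wald's identity gives
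\begin{equation}
\label{eq:cons}
\rt+\re(1-P_{B,\phi})+W_\phi=c .
\end{equation}

Let $N_0$ be the mean tolerant occupancy when all eager jobs are blocked. Then
\begin{equation}
\label{eq:N0}
E_\phi[N]\ge N_0,\quad\text{with equality only if }P_{B,\phi}=1 .
\end{equation}
Indeed, couple the two systems so that tolerant departures under $\phi$ occur no earlier. Both systems are empty at the end of each cycle of $\phi$, and an admission delays some departure with positive probability.

\section{Exact Pareto frontier}
\label{sec:main}

An admissible policy is on the \emph{Pareto frontier} if no admissible policy does at least as well in both $P_B$ and $E[N]$, and strictly better in one. A family of policies is \emph{Pareto-complete} if it attains every point of the frontier.

\subsection{Main results}

Given a function $I$ on the decision states, let $\phi(L,d)$ be the rule
\begin{equation}
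\label{eq:family}
a(x)=\mathbf 1_{\{I(x)<L\}}+d\,\mathbf 1_{\{I(x)=L\}} .
\end{equation}
Let $p_*$ be the infimum of $P_{B,\phi}$ over admissible policies.

\begin{thm}[{\bf Pareto-complete index family}]
\label{thm:main}
Assume one of {\bf M}.1--4. There is an index $I$ on the decision states, with values in $(-\infty,\infty]$, such that the following hold.
\begin{enumerate}[(i)]
\item For every $L\in(N_0,\infty)$ and $d\in[0,1]$, the rule $\phi(L,d)$ is admissible and on the Pareto frontier.
\item Let $\phi$ be admissible, with $p_*<P_{B,\phi}<1$. Then one of the rules in (i) has the same blocking probability and no larger mean tolerant occupancy. If $P_{B,\phi}=p_*$, the rule $\phi(\infty,0)$ is admissible and has this property.
\item Under {\bf M}.1--3, and under {\bf M}.4 with $c=1$, the index $I(n,y)$ is nondecreasing in $n$.
\end{enumerate}
In particular, the family \eqref{eq:family}, together with the policy that blocks every eager job, is Pareto-complete.
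\end{thm}

Thus the states can be ranked once. Tightening the blocking target opens them to eager traffic in that order, and never closes one. When the eager class takes over a single server, the ranking has a simple form.

\begin{thm}[{\bf Additive index}]
\label{thm:offset}
Under {\bf M}.1 or {\bf M}.2, one may take
\[
I(n,y)=n+b(y)
\]
for a real-valued function $b$. Under {\bf M}.1,
\[
b(0)=\frac{\rt}{1-\rt}+\frac{\lt E[B_\epsilon^2]}{2E[B_\epsilon]},
\qquad
b(0)<b(1,s)<\dots<b(K-1,s)\quad\text{for every } s .
\]
\end{thm}

So the efficient rules admit when $n<L-b(y)$. The shape of this switching surface is the same along the whole frontier.

\subsection{When is the fluid family exact?}

Call a rule an \emph{occupancy threshold rule} if, for some $L\in\{0,1,\dots,\infty\}$, it admits whenever possible for $n<L$ and never admits for $n>L$. Its decisions at $n=L$ are unrestricted. For a fixed profile, these rules are the unscaled counterpart of the family in \cite{CKN}.

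\begin{cor}
\label{cor:fluid}
Assume {\bf M}.1.
\begin{enumerate}[(i)]
\item If $K=1$, occupancy threshold rules are Pareto-complete for every eager size distribution and at every time scale.
\item If eager sizes are exponential and $\me>\lt(K-1)(1+\re)^{K-1}$, they are Pareto-complete. At occupancy $L$ it suffices to use a randomized threshold on $z$.
\item If eager sizes are exponential and $K=2$, they are Pareto-complete when $\me>\lt$, and are not Pareto-complete when $\me<\lt$.
\end{enumerate}
\end{cor}

In the SFJ limit, all sub-policies with the same standalone blocking probability perform alike \cite{CKN}. Part (ii) says which one to use at occupancy $L$ in the actual system.

\section{Analysing the frontier}
\label{sec:analysis}

By \eqref{eq:cons}, putting a price on blocking amounts to putting a price $\theta$ on idle capacity. We first solve the problem for each price, and then compare different prices.

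\subsection{The problem at a fixed price}

The next three lemmas are routine, and are proved in Appendix~\ref{app:basic}.

\begin{lemma}
\label{lem:occ}
For each $M$, the time spent in $\{N\le M\}$ before $T$ has first and second moments that are bounded uniformly over initial states and policies.
\end{lemma}

For real $g$ and $\theta$, let $h(x)=n-g+\theta w(x)$, and define
\[
V(x)=\inf_\phi E_x\int_0^T h(X(t))\,dt,\qquad \Delta(x)=V(x^+)-V(x).
\]
Call a policy \emph{greedy} if, almost surely, it admits when $\Delta<0$ and blocks when $\Delta>0$.

\begin{lemma}
\label{lem:dp}
\begin{enumerate}[(i)]
\item $V$ is finite, measurable and bounded below, and $V(x)$ is continuous in $(g,\theta)$. For any policy and any stopping time $\sigma\le T$ with $E_x\int_0^\sigma(1+N)\,dt<\infty$,
\begin{equation}
\label{eq:dp}
V(x)\le E_x\Big[\int_0^\sigma h(X(t))\,dt+V(X(\sigma))\Big].
\end{equation}
Greedy rules have $E_x\int_0^T(1+N)\,dt<\infty$, and give equality in \eqref{eq:dp}.
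\item For $\theta\ge0$, the minimum
\[
g(\theta)=\min_\phi\big(E_\phi[N]+\theta W_\phi\big)
\]
over admissible policies is attained exactly by the policies that are greedy for $(g(\theta),\theta)$. The function $g(\cdot)$ is continuous and increases strictly from $N_0$ to $\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:cont}
Let rules $a_k$ converge pointwise to $a$, and suppose that the mean of $\int(1+N)\,dt$ over a cycle of $a_k$ is bounded in $k$. Then $a$ is admissible, $P_{B,a_k}\to P_{B,a}$, and $E_a[N]\le\liminf_k E_{a_k}[N]$.
\end{lemma}

\subsection{Comparing prices}

Write $V_\theta$ and $\Delta_\theta$ for the functions with parameters $(g(\theta),\theta)$. The following lemma is the core of the paper.

\begin{lemma}[{\bf Single crossing}]
\label{lem:cross}
\begin{enumerate}[(i)]
\item Under {\bf M}.1--4, if $0<\theta<\theta'$ and $\Delta_\theta(x)\le0$, then $\Delta_{\theta'}(x)<0$.
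\item Under {\bf M}.1--3, and under {\bf M}.4 with $c=1$, $\Delta_\theta(n,y)$ is strictly increasing in $n$ for each $\theta>0$.
\end{enumerate}
\end{lemma}

It is proved in Appendix~\ref{app:general} for {\bf M}.1--2, and in Appendix~\ref{app:exp} for {\bf M}.3--4.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
I(x)=\inf\{g(\theta):\theta>0,\ \Delta_\theta(x)<0\}.
\]
Let $L=g(\theta)$ with $\theta>0$. By Lemma~\ref{lem:cross}(i) and continuity, $\Delta_\theta(x)$ has the sign of $I(x)-L$, and vanishes exactly when $I(x)=L$. So $\phi(L,d)$ is greedy for every $d$, and minimizes $E[N]+\theta W$. In view of \eqref{eq:cons}, this proves (i). It also shows that $\phi(L,d)$ minimizes $E[N]$ among policies with its blocking probability. Part (iii) follows from Lemma~\ref{lem:cross}(ii).

For (ii), we show that the family attains every blocking probability in $(p_*,1)$. The rule $\phi(L,d)$ has $E[N]\le L$, so it spends at most half of the time above level $2L$. By Lemma~\ref{lem:occ}, its mean cycle length is therefore bounded when $L$ is bounded, and Lemma~\ref{lem:cont} applies.

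The rule $\phi(L,d)$ is continuous in $d$. Also, $\phi(L',d')$ converges pointwise to $\phi(L,1)$ as $L'\downarrow L$, and to $\phi(L,0)$ as $L'\uparrow L$, whatever $d'$ does. Hence $P_B$ is continuous on $(N_0,\infty)\times[0,1]$ in the lexicographic order topology. This space is connected, so the values of $P_B$ form an interval.

As $L\downarrow N_0$, the rules converge to a rule with $E[N]\le N_0$. So $P_B\to1$ by \eqref{eq:N0}. At the other end, any admissible $\phi$ satisfies
\begin{equation}
\label{eq:lag}
E_{\phi(L,0)}[N]+\theta W_{\phi(L,0)}\le E_\phi[N]+\theta W_\phi .
\end{equation}
Dividing by $\theta$ and letting $\theta\to\infty$ shows that $P_{B,\phi(L,0)}\to p_*$.

Finally, suppose $P_{B,\phi}=p_*$. Then $W_{\phi(L,0)}\ge W_\phi>0$, and \eqref{eq:lag} gives $E_{\phi(L,0)}[N]\le E_\phi[N]$. The mean idle capacity per cycle is bounded, by Lemma~\ref{lem:occ}. So the mean cycle lengths are bounded in $L$, and Lemma~\ref{lem:cont} applies as $L\to\infty$.
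\end{proof}

The additive form in Theorem~\ref{thm:offset} is proved in Appendix~\ref{app:general}. The rest of that theorem, and Corollary~\ref{cor:fluid}, are proved in Appendix~\ref{app:offset}.

\section{Concluding remarks}
\label{sec:conclusion}

In models {\bf M}.1--4, a two-parameter Pareto-complete family exists without any fluid limit, provided the tolerant occupancy is replaced by an index. In {\bf M}.1--3 this holds whether eager jobs are much shorter or much longer than tolerant ones. It also holds when admitting every eager job would overload the system.

Several cases are not settled here. For profiles with several positive levels, such as CD, we need the bound in {\bf M}.4, and we do not know whether it can be removed. We treat general sizes in both classes only for $K=1$. In both cases the obstacle is that the paused system can be left holding more eager jobs than the other one. Finally, we have fixed the service rules. Joint optimization of admissions and service rates, and size-based scheduling of the tolerant class, are natural next questions.

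\appendix

\section{The problem at a fixed price}
\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:occ}}

Consider a tolerant departure that leaves $n$ tolerant jobs. In each model, every job then present is either unstarted or has an exponential size. So, with probability at least some $q_n>0$, the system empties before any further arrival. The mean number of such departures up to $T$ is thus at most $1/q_n$.

The number of tolerant arrivals that find level $n$ exceeds the number of these departures by at most one. Its mean is $\lt$ times the mean time spent at level $n$. Hence the mean time in $\{N\le M\}$ is at most $C=\sum_{n\le M}(1+1/q_n)/\lt$. The same bound holds for the remaining time, conditionally on any history. So the second moment is at most $2C^2$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}

(i) The negative part of $h$ is bounded, and vanishes above some level. By Lemma~\ref{lem:occ}, its expected total is bounded over states and policies. So $V$ is bounded below. For the same reason, a policy has finite cost exactly when $E_x\int_0^T(1+N)\,dt<\infty$. Blocking everything has finite cost, because sizes have finite second moments. As a finite infimum of affine functions of $(g,\theta)$, $V(x)$ is concave, and hence continuous.

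Observe the system at eager arrivals. This gives a Borel decision process with at most two actions, absorbed at $o$. Let $U$ be the largest expected total of the negative part of $h$, which is a bounded measurable function. Add $U(x)-E[U(\text{next state})]$ to the one-stage cost. The new one-stage cost is at least the contribution of $h^+$, and so is nonnegative. Every finite total cost increases by exactly $U(x)$, and infinite totals remain infinite.

For nonnegative costs and finitely many actions, the value function is Borel and solves the optimality equation. From a state of finite value, a policy is optimal exactly when it almost surely uses minimizing actions \cite[Chapter~9]{BS}. Here the two actions have the values $V(x)$ and $V(x^+)$, so the optimal policies are the greedy ones.

To get \eqref{eq:dp}, follow the given policy until $\sigma$ and a greedy rule afterwards. Equality for greedy rules follows from the strong Markov property.

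(ii) Let $x_1$ be the state with one unstarted tolerant job and no eager job. Put
\[
\Phi(g,\theta)=\theta c-g+\lt V(x_1)+\lam\min(V(o^+),0).
\]
The mean of $\int h\,dt$ over a cycle is at least $\Phi$ times the mean time spent in $o$. Equality holds exactly for greedy policies.

The function $\Phi$ is continuous. It decreases in $g$ at rate at least $1$, and increases in $\theta$ at rate at least $c$. So $\Phi(\cdot,\theta)$ has a unique root $g(\theta)$, which is continuous, strictly increasing and unbounded in $\theta$. At this root, the renewal reward theorem gives $E_\phi[N]+\theta W_\phi\ge g(\theta)$, with equality exactly for greedy policies. Finally, $g(0)=N_0$ by \eqref{eq:N0}. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}

Run all the rules on the same arrivals and sizes, with one uniform random variable per eager arrival for randomization. Almost surely, on any bounded time interval, the path of $a_k$ equals that of $a$ for large $k$. So the cycle lengths converge almost surely. By Fatou's lemma, $a$ is admissible, and its mean of $\int N\,dt$ per cycle is at most the lower limit of the corresponding means.

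The time per cycle in $\{N\le M\}$ is bounded in $L^2$, by Lemma~\ref{lem:occ}. The time above $M$ has mean $O(1/M)$, uniformly in $k$. The cycle lengths are therefore uniformly integrable. So the mean cycle length and the mean idle capacity per cycle both converge. Now use \eqref{eq:cons}. \qed

\section{General job sizes}
\label{app:general}

Assume {\bf M}.1 or {\bf M}.2. Then $w=0$ outside $o$, so $V$ depends on $g$ only. In this appendix and in Appendix~\ref{app:offset} we write $V^g$ and $\Delta^g$, and let $g$ range over all reals.

\subsection{The pausing coupling}

\begin{lemma}
\label{lem:pause}
Let $x$ be a decision state. Take two deterministic rules, each of which reaches $o$ almost surely from every state. One can couple a run $X$ of the first rule from $x^+$ with a run $Y$ of the second from $x$, and choose stopping times $\sigma_X\le T_X$ and $\sigma_Y\le T_Y$ for the two runs, so that
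\[
X(\sigma_X)=Y(\sigma_Y),\qquad \sigma_X\ge\sigma_Y,\qquad E[\sigma_X-\sigma_Y]\ge\kappa(x)>0 .
\]
The constant $\kappa(x)$ does not depend on the rules. In {\bf M}.1 with exponential eager sizes, one may take $\kappa(x)=(1+\re)^{-z}/(\me(1-\rt))$.
\end{lemma}

\begin{proof}
\emph{Model {\bf M}.1.} Give the runs the same arrivals, and the same eager sizes in order of service. While $Y$ holds an eager job, both runs have the same tolerant occupancy and the same job in service. The difference between their eager occupancies starts at one and changes by at most one at a time. If it reaches zero, the states agree and we stop both runs.

Otherwise, stop $Y$ when it has no eager job, say in state $(n',0)$. At that moment $X$ has $n'$ tolerant jobs and at least one unstarted eager job. Let $X$ continue alone. Its tolerant occupancy falls one job at a time, and only when no eager job is present. So $X$ visits $(n',0)$ no later than it visits $o$, and we stop it there.

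With a positive probability $q$ that does not depend on the rules, no eager job arrives before the initial eager jobs of $Y$ finish. On this event, $X$ continues alone for at least a busy period started by one eager job. Such a period has mean $1/(\me(1-\rt))$. For exponential eager sizes, $q=(1+\re)^{-z}$.

\emph{Model {\bf M}.2.} If $x=o$, take $\sigma_Y=0$ and $\sigma_X=T_X$. Otherwise, tag the tolerant job in service, and use the further service it receives as a clock. The runs share the remaining size of the tagged job, and both Poisson arrival processes on this clock.

They also share an i.i.d.\ sequence of \emph{interruptions}. Each consists of an eager size and of the tolerant arrivals during a period of that length. The $j$th eager job of either run uses the $j$th interruption. While one run is interrupted, the clock stands still and the other run is paused. Eager arrivals during an interruption are lost, since $K=1$.

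Run $X$ begins with the first interruption. Thus the number of interruptions used by $X$, minus the number used by $Y$, starts at one. It changes by at most one at each eager arrival. If it reaches zero, stop both runs once that arrival has been dealt with. They have used the same interruptions, so their states and elapsed times agree.

Otherwise, the tagged job finishes with $X$ having used all the interruptions of $Y$, and at least one more. Then $X$ has taken longer and holds at least as many tolerant jobs. Neither run holds an eager job or a started tolerant job. Stop $Y$, and let $X$ continue until its tolerant occupancy equals that of $Y$. The states then agree.

These are stopping times for the individual runs. Indeed, $X$ can reconstruct $Y$ from interruptions that it has already used. Conversely, $Y$ can detect a meeting from its own history, because at a meeting $X$ has used no other interruptions. Finally, with positive probability no eager job arrives on the clock before the tagged job finishes. In that case $\sigma_X-\sigma_Y$ is at least the length of the first interruption.
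\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross} for M.1--2, and the additive index}

Let $g<g'$. Apply Lemma~\ref{lem:pause} with $X$ greedy for $g$ and $Y$ greedy for $g'$, and let $\xi$ be the common final state. By Lemma~\ref{lem:dp}(i),
\begin{align*}
V^g(x^+)&=E\Big[\int_0^{\sigma_X}(N_X-g)\,dt+V^g(\xi)\Big], &
V^{g'}(x^+)&\le E\Big[\int_0^{\sigma_X}(N_X-g')\,dt+V^{g'}(\xi)\Big],\\
V^{g'}(x)&=E\Big[\int_0^{\sigma_Y}(N_Y-g')\,dt+V^{g'}(\xi)\Big], &
V^{g}(x)&\le E\Big[\int_0^{\sigma_Y}(N_Y-g)\,dt+V^{g}(\xi)\Big].
\end{align*}
All terms are finite. Add the two equalities and subtract the two inequalities. This gives
\begin{equation}
\label{eq:slope}
\Delta^g(x)-\Delta^{g'}(x)\ \ge\ (g'-g)\,E[\sigma_X-\sigma_Y]\ \ge\ (g'-g)\,\kappa(x).
\end{equation}
Since $g(\theta)$ is strictly increasing, Lemma~\ref{lem:cross}(i) follows.

In {\bf M}.1, every path from $(n,y)$ to $o$ passes through $(n,0)$. Until it does, the controlled dynamics of $(N-n,y)$ do not depend on $n$. The running cost is $(N-n)+(n-g)$. By Lemma~\ref{lem:dp}(i), $V^g(n,y)-V^g(n,0)$ is therefore a function of $(n-g,y)$.

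In {\bf M}.2 with $n\ge1$, the same argument applies with the state that has $n-1$ unstarted tolerant jobs and no eager job. So in both models
\begin{equation}
\label{eq:shift}
\Delta^g(n,y)=e(n-g,y)
\end{equation}
for some function $e$. For the state $o$ of {\bf M}.2, we take \eqref{eq:shift} as a definition.

By \eqref{eq:slope}, the continuous function $e(\cdot,y)$ increases at a rate bounded away from zero. This proves Lemma~\ref{lem:cross}(ii). It also shows that $e(\cdot,y)$ has a unique zero, which we call $-b(y)$. Then $\Delta^g(n,y)<0$ exactly when $n+b(y)<g$. The index of Section~\ref{sec:analysis} is thus $\max(N_0,n+b(y))$. For $L>N_0$, it defines the same rules as $n+b(y)$. \qed

\section{Exponential job sizes}
\label{app:exp}

Assume {\bf M}.3 or {\bf M}.4. Let $\delta(n,z)=\mt\min(n,c-r_z)$. Under a rule $a$, with $a(n,K)=0$, the state is a Markov chain with generator
\begin{align*}
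\G_au(n,z)={}&\lt[u(n+1,z)-u(n,z)]+\delta(n,z)[u(n-1,z)-u(n,z)]\\
&+\lam a(n,z)[u(n,z+1)-u(n,z)]+\me r_z[u(n,z-1)-u(n,z)].
\end{align*}
The optimality equation is
\begin{equation}
\label{eq:hjb}
n-g(\theta)+\theta w+\G_0V_\theta+\lam\min(\Delta_\theta,0)=0,
\end{equation}
where the last term is absent for $z=K$. It holds at $o$ as well, because $\Phi(g(\theta),\theta)=0$. Comparison with the policy that blocks everything shows that $V_\theta=O(1+n^2)$.

\subsection{Reduction to linear equations}

\begin{lemma}
\label{lem:finite}
For $\theta>0$ and $z<K$, $\Delta_\theta(n,z)\to\infty$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $n\ge c$. Run $X$ greedily from $(n,z+1)$, and let $Y$ start from $(n,z)$ and copy the admissions of $X$. Make departures simultaneous as far as the rates allow. Then $Y\le X$ coordinatewise, and $N_X-N_Y$ cannot decrease while $N_Y\ge c$.

Apply Lemma~\ref{lem:dp}(i) to both runs at $T_Y$. Since $V_\theta$ is bounded below, and the mean idle capacity of $Y$ up to $T_Y$ is bounded by Lemma~\ref{lem:occ},
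\[
\Delta_\theta(n,z)\ge E\int_0^{T_Y}(N_X-N_Y)\,dt-O(1).
\]
With probability bounded away from zero, the first transitions are $z$ joint eager departures, followed by a tolerant departure in $Y$ alone. The resulting gap lasts for a mean time of at least $(n-c)/(c\mt)$.
\end{proof}

For real $p,p'$ we have $\min(p,0)-\min(p',0)=a\,(p-p')$ for some $a\in[0,1]$, with $a=0$ when both are positive. So the difference of two instances of \eqref{eq:hjb} is a linear equation for some randomized rule $a$. By Lemma~\ref{lem:finite}, this rule has finite support. We use three such differences, with $0<\theta<\theta'$.

First, $u=(V_\theta-V_{\theta'})/(g(\theta')-g(\theta))$ satisfies, for a constant $\vartheta>0$,
\begin{equation}
\label{eq:E1}
1+\G_au=\vartheta w .
\end{equation}
Second, divide \eqref{eq:hjb} by $\theta$ before subtracting. Then $u=(V_\theta/\theta-V_{\theta'}/\theta')/(1/\theta-1/\theta')$ satisfies, for a constant $\bar n$,
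\begin{equation}
\label{eq:E2}
n-\bar n+\G_au=0 .
\end{equation}
Third, subtract \eqref{eq:hjb} at $(n,z)$ from \eqref{eq:hjb} at $(n+1,z)$. Note that $w=c-r_z-\delta/\mt$, and that $\delta(n+1,z)-\delta(n,z)=\mt\min(1,w(n,z))$. So $u(n,z)=V_\theta(n+1,z)-V_\theta(n,z)+\theta/\mt$ satisfies
\begin{equation}
\label{eq:E3}
1+\G_au=\mt\min(1,w)\,u .
\end{equation}

Under a rule with finite support, the chain eventually behaves like a stable M/M/$c$ queue on each excursion to high levels. Hitting times of $o$ therefore have exponential tails, and $N(t)$ has moments of all orders, bounded in $t$. This justifies Dynkin's formula below for functions of polynomial growth. In particular, $\bar n$ in \eqref{eq:E2} is the stationary mean occupancy under $a$, and \eqref{eq:E3} gives
\begin{equation}
\label{eq:fk}
u(x)=E_x\int_0^\infty\exp\Big(-\int_0^t\mt\min\big(1,w(X(t'))\big)\,dt'\Big)dt .
\end{equation}

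\begin{lemma}
\label{lem:mono}
Let $a$ be any rule with finite support, and let $u$ have polynomial growth. Then $u(x^+)>u(x)$ in every decision state, in each of the following cases:
\begin{enumerate}[(i)]
\item {\bf M}.3 holds, and $u$ solves \eqref{eq:E1} or \eqref{eq:E3};
\item {\bf M}.4 holds, and either $u$ solves \eqref{eq:E2}, or $c=1$ and $u$ solves \eqref{eq:E3}.
\end{enumerate}
\end{lemma}

This lemma yields $\Delta_\theta>\Delta_{\theta'}$ under {\bf M}.3, and $\Delta_\theta/\theta>\Delta_{\theta'}/\theta'$ under {\bf M}.4. Through \eqref{eq:E3}, it also yields $\Delta_\theta(n+1,z)>\Delta_\theta(n,z)$ in the stated cases. So it completes the proof of Lemma~\ref{lem:cross}.

\subsection{Proof of Lemma~\ref{lem:mono}(i)}

We construct a chain of pairs $X=(n,z)$ and $Y=(n',z')$, started from $(x^+,x)$. A pair is
\[
\text{\emph{active} if } n=n',\ z\ge z';\qquad
\text{\emph{paused} if } n>n'\ge c-1,\ z'=0 .
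\]

In an active pair, the copies share all arrivals, and each applies $a$ using a common uniform random variable. Departures are simultaneous as far as the rates allow. If $z=z'$, the copies move identically. If $z>z'$, any admission decisions preserve $z\ge z'$.

Because the profile is constant, the departure rates differ only when $z>z'=0$. Then $X$ has eager departures of its own, which keep the pair active. If $n<c$, the tolerant rates still agree, since $r\le1$. If $n\ge c$, then $Y$ has tolerant departures of its own at rate $\mt r$. Such a departure makes the pair paused.

In a paused pair only $X$ moves, until its tolerant occupancy returns to $n'$. At that moment $z\ge0=z'$, so the pair is active again.

Thus $X$ is a copy of the chain under $a$, and so is $Y$ once its pauses are deleted. We have
\begin{equation}
\label{eq:wcomp}
w(X)\le w(Y)\ \text{ when active},\qquad w(X)=0\ \text{ when paused}.
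\end{equation}
The copies meet no later than the time $X$ hits $o$. A pause precedes the meeting with positive probability. For example, the eager jobs of $Y$ may leave first, followed by $c$ tolerant arrivals and a departure in $Y$ alone.

If $u$ solves \eqref{eq:E1}, Dynkin's formula up to the meeting time gives
\[
u(x^+)-u(x)=E[\text{total paused time}]+\vartheta E\int_{\text{active}}\big(w(Y)-w(X)\big)\,dt>0 .
\]
If $u$ solves \eqref{eq:E3}, use \eqref{eq:fk}. By \eqref{eq:wcomp}, the exponential factor of $X$ is at all times at least that of $Y$. The integral for $X$ also includes the paused periods. Hence $u(x^+)>u(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}(ii)}

Put $\bar\mu=c\mt$, so that $\lt<\bar\mu$ and $\bar\mu\eta\le1/5$. Let
\[
D(n,z)=u(n,z)-u(n-1,z),\qquad F(n,z)=u(n,z+1)-u(n,z),\qquad F(n,K)=0 .
\]
Both equations take the form
\begin{equation}
\label{eq:lin}
k_n+\lt D(n+1,z)-\tilde\delta(n,z)D(n,z)+\lam a(n,z)F(n,z)-\me r_zF(n,z-1)=0 .
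\end{equation}
For \eqref{eq:E2}, take $k_n=n-\bar n$, $\tilde\delta=\delta$ and $D(0,\cdot)=0$. For \eqref{eq:E3} with $c=1$, take $k_n=1$, $\tilde\delta(n,z)=\mt(1-r_z)$ for all $n\ge0$, and $u(-1,\cdot)=0$. In both cases $k_n$ is nondecreasing, $\tilde\delta\le\bar\mu$ is nonincreasing in $z$, and $D(0,\cdot)\ge0$.

Steps 1 and 2 assume that $D\ge0$ everywhere. Step 3 removes this assumption.

\medskip\noindent
\emph{Step 1: $F\ge0$.} Consider a chain $(n,z_1,z_2)$ with $z_1>z_2$. The level $n$ moves up at rate $\lt$ and down at rate $\tilde\delta(n,z_1)$. The coordinates $z_1,z_2$ move as eager occupancies at level $n$, with common arrivals and with departures simultaneous as far as possible. Stop when $z_1=z_2$ or $n=-1$. This happens no later than the time $z_1$ reaches $0$, which has exponential tails.

Subtracting two instances of \eqref{eq:lin} shows that $u(n,z_1)-u(n,z_2)$ has drift
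\[
-\big(\tilde\delta(n,z_2)-\tilde\delta(n,z_1)\big)D(n,z_2)\le0 .
\]
It vanishes at the stopping time, so it is nonnegative. Moreover, a state $(n,1,0)$ with $n\ge c$ can always be reached. So $F(n,z)>0$ for all $z<K$, provided $D(n,0)>0$ for all $n\ge1$.

\medskip\noindent
\emph{Step 2: $D(n,z)\ge2/(15\bar\mu)$ for $n\ge1$.} Let
\[
D_n=D(n,0),\qquad f_n=u(n,K)-u(n,0),\qquad m_n=k_n+\lt(D_{n+1}+f_{n+1}).
\]
By Step 1, for $n\ge1$,
\begin{equation}
\label{eq:sand}
D_n-f_{n-1}\le D(n,z)\le D_n+f_n .
\end{equation}
So \eqref{eq:lin} gives $\me r_zF(n,z-1)\le m_n+\lam F(n,z)$ for $z\ge1$. Taking $z=K$ shows that $m_n\ge0$. Backward induction on $z$, using \eqref{eq:eta}, gives $F(n,z-1)\le\eta_zm_n$. Together with \eqref{eq:lin} at $z=0$, we obtain
\begin{equation}
\label{eq:two}
0\le f_n\le\eta m_n\quad(n\ge0),\qquad k_n+\lt D_{n+1}\le\bar\mu D_n\quad(n\ge1).
\end{equation}

For $n\ge1$, put $\ell_n=\bar\mu D_n+\max(-k_n,0)$. Then \eqref{eq:two} gives
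\[
\lt D_{n+1}\le\ell_n,\qquad \lt\ell_{n+1}\le2\bar\mu\ell_n,\qquad m_n\le\ell_n+\lt\eta\,m_{n+1}.
\]
Iterate the last inequality. The remainder vanishes by polynomial growth, so
\[
m_n\le\ell_n\sum_{j\ge0}(2\bar\mu\eta)^j\le\tfrac53\ell_n,\qquad\text{and hence}\qquad \bar\mu f_n\le\tfrac13\ell_n .
\]
Since $m_{n-1}\ge0$, we also have $-k_n\le-k_{n-1}\le\bar\mu(D_n+f_n)$. Therefore $\ell_n\le2\bar\mu D_n+\ell_n/3$. This gives $\ell_n\le3\bar\mu D_n$, and so $f_n\le D_n$.

Now $k_{n-1}\le k_n\le\bar\mu D_n$, so $m_{n-1}\le3\bar\mu D_n$ and $f_{n-1}\le\frac35D_n$. By \eqref{eq:sand}, $D(n,z)\ge\frac25D_n$.

It remains to check that $3\bar\mu D_n\ge1$. For \eqref{eq:E3} this follows from $k_n=1$. For \eqref{eq:E2} it follows from $1=k_n-k_{n-1}\le\bar\mu D_n+2\bar\mu D_n$.

\medskip\noindent
\emph{Step 3: continuation.} For $\gamma\in[0,1]$, let $u_\gamma$ solve the same equation for the rule $\gamma a$. For \eqref{eq:E3} it is given by \eqref{eq:fk}. For \eqref{eq:E2} it is $E_x\int_0^T(N-\bar n_\gamma)\,dt$, where $\bar n_\gamma$ is the stationary mean. Let $D^\gamma$ denote its differences in $n$, so that $D^1=D$.

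We claim that $D^\gamma$ is continuous in $\gamma$, uniformly over states. Choose $M\ge c$ above the support of $a$. Excursions above $M$ do not depend on $\gamma$. So $\bar n_\gamma$ and the values of $u_\gamma$ on $\{n\le M\}$ are determined by a finite irreducible chain, and are continuous in $\gamma$.

For a state $x$ above $M$, let $\xi$ be the entrance point into $\{n\le M\}$. Let $H_0(x)$ be the mean entrance time, and $H_1(x)$ the mean of $\int N\,dt$ until then. In the two cases,
\[
u_\gamma(x)=H_1(x)-\bar n_\gamma H_0(x)+E_xu_\gamma(\xi)
\qquad\text{or}\qquad
u_\gamma(x)=H_0(x)+E_xu_\gamma(\xi).
\]
All servers are busy above $M$, so work conservation gives $H_0(n,z)=n/(\bar\mu-\lt)+O(1)$. Thus $H_0$ has bounded differences, and the claim follows.

The set of $\gamma$ with $D^\gamma\ge0$ is therefore closed. It is open by Step 2. It contains $0$: without admissions, $z$ evolves independently of $n$, so two copies with the same $z$ can be kept ordered in $n$. Hence the set is all of $[0,1]$. Steps 2 and 1, applied at $\gamma=1$, now give $F>0$. \qed

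\section{The offsets}
\label{app:offset}

Assume {\bf M}.1, so that $N_0=\rt/(1-\rt)$. Recall the function $e(v,y)$ of \eqref{eq:shift}, where $v=n-g$. It is strictly increasing in $v$. Put $v_0=-b(0)$.

\subsection{Completion of the proof of Theorem~\ref{thm:offset}}

Let $1\le z<K$. Run a greedy rule from $(n,(z+1,s))$, and let a system started from $(n,(z,s))$ copy its admissions. Stop when the latter has no eager job, and let $A$ be the number of tolerant arrivals until then. The running costs agree, so Lemma~\ref{lem:dp}(i) gives
\begin{equation}
\label{eq:z0}
e(v,(z,s))\ge E\,e(v+A,0)>e(v,0).
\end{equation}

Next, let $1\le z\le K-2$. Run greedy systems $X$ and $Y$ from $z+2$ and $z$ eager jobs, with common arrivals and common eager services. Let two systems start from $z+1$ eager jobs, one copying $X$ and the other copying $Y$. Stop when $z_X=z_Y+1$ or $z_Y=0$. Until then, both copies are feasible and all four running costs agree.

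By Lemma~\ref{lem:dp}(i), $e(v,(z+1,s))-e(v,(z,s))$ is at least the expected final difference between the values of $e$ at $z_X-1$ and at $z_Y$ eager jobs. This difference is zero if $z_X=z_Y+1$. Otherwise it is positive by \eqref{eq:z0}, and this case has positive probability. So $e$ increases strictly in $z$, and the ordering of the offsets follows.

To find $b(0)$, suppose that the system starts at level $n$ with eager work $Q$, and admits nobody until it reaches $(n,0)$. A Poisson number $A$ of tolerant jobs, with mean $\lt Q$, arrives while the eager work is served. An M/M/1 queue then needs the mean time $A/(\mt-\lt)$ to clear them. Over that time, the mean area above level $n$ is
\[
\frac{A(A+1)}{2(\mt-\lt)}+\frac{A\lt}{(\mt-\lt)^2}.
\]
Adding the two periods, the expected cost given $Q$ is
\begin{equation}
\label{eq:psi}
\frac{(v+N_0)Q+\lt Q^2/2}{1-\rt}.
\end{equation}
At $v=v_0$, blocking is greedy at all levels from $n$ upwards, by \eqref{eq:z0}. So $0=e(v_0,0)$ is the mean of \eqref{eq:psi} with $Q=B_\epsilon$. Solving for $v_0$ gives the formula for $b(0)$. \qed

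\subsection{Proof of Corollary~\ref{cor:fluid}}

Part (i) is immediate, since the index is then $n+b(0)$.

For exponential eager sizes, $y=z$. Suppose that blocking is greedy in every decision state that can be met between $(n,z)$ or $(n,z+1)$ and the first visit to $(n,0)$. Then \eqref{eq:psi}, with Erlang distributed $Q$, gives
\begin{equation}
\label{eq:e0}
e(v,z)=\frac{v-v_0+\lt z/\me}{\me(1-\rt)} .
\end{equation}

(ii) Formula \eqref{eq:e0} holds at $v=v_0$. Combining it with \eqref{eq:slope} and the value of $\kappa$ in Lemma~\ref{lem:pause} gives
\[
b(z)-b(0)\le\lt z(1+\re)^z/\me .
\]
Under the stated condition, $b(K-1)-b(0)<1$. The index then orders the states lexicographically in $(n,z)$, and Theorem~\ref{thm:main} gives the claim.

(iii) Let $v_1=-b(1)$. For $z=1$, formula \eqref{eq:e0} holds whenever $v\ge\max(v_1,v_0-1)$. If $v_1\ge v_0-1$, evaluating it at $v_1$ gives $b(1)-b(0)=\lt/\me$. If $v_1<v_0-1$, then $e(v_0-1,1)>0$, which gives $\lt>\me$.

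So $\me>\lt$ implies $b(1)-b(0)<1$, and completeness follows as in (ii). On the other hand, $\me<\lt$ implies $b(1)-b(0)>1$. In that case, choose $L$ strictly between $b(0)+1$ and $b(1)$.

By Lemma~\ref{lem:dp}(ii), any policy with the same performance as $\phi(L,0)$ must be greedy for $g=L$. It must then admit in $(0,0)$ and $(1,0)$, and block in $(0,1)$ and $(1,1)$. All four states are visited. No occupancy threshold rule takes these decisions. \qed

\subsection{Failure of convexity}

Take exponential sizes, with $K=2$, $\lt=1$, $\mt=10$, $\lam=3$ and $\me=2$. Let $g=b(0)+1$, so that blocking is greedy at all levels $n\ge1$. Then $V^g(1,1)$ and $V^g(2,1)$ equal the costs of blocking everything. That cost has second difference $1/(\mt-\lt)=1/(10(1-\rt))$ in $n$.

From $(0,1)$, the first event is an eager arrival with probability $1/2$. Admit that job and no other. By \eqref{eq:psi}, the admission lowers the cost by $1/(4(1-\rt))$. Hence
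\[
V^g(0,1)-2V^g(1,1)+V^g(2,1)\le\frac{1}{1-\rt}\Big(\frac1{10}-\frac18\Big)<0 .
\]
Charging for blocked jobs in place of idle capacity changes the relative value function only by a linear function of $(n,z)$. So convexity in $n$ fails in that formulation too.

\end{document}
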